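# The Minimax Rate of Sparse Sufficient Dimension Reduction with Normal Predictors and Small Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a categorical response and $p$ normal predictors with an unknown, well-conditioned covariance matrix. Suppose that the central subspace has fixed dimension $d\ge2$, involves at most $s$ predictors with $s>d$, and satisfies a quantitative identifiability condition. Put $k=s\log(ep/s)$, and let the Bayes error be at most $b$. For $n\ge Ck$, we prove that the minimax subspace error is, up to constants,
$$\Big\{\frac kn\Big(b+n^{-\theta}+\frac kn\Big)\Big\}^{1/2}.$$
Here $\theta=1/d$ for decision boundaries of bounded Minkowski perimeter, $\theta=\alpha/(\alpha+d-1)$ for boundaries of smoothness $\alpha\ge1$, and $\theta=2/(d+1)$ for convex decision regions. The rate is faster than the inverse regression rate $\sqrt{k/n}$ whenever $b\to0$ and $k/n\to0$. Under a coverage condition, the first two rates are attained in polynomial time with the dimension selected from the data.

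## A Minimax rate for a categorical response

### A.1 The problem

Sparse inverse regression estimates the central subspace (CS) at the rate $\sqrt{s\log p/n}$, and this rate is minimax optimal over the usual model spaces (Tan et al., 2020; Lin et al., 2021; Huang et al., 2023). The SEAS method of Zeng et al. (2024) attains it while also selecting the dimension and the variables. Section D of their supplement asks how the error depends on the difficulty of the model. In a two-class example, their bound improves as the Bayes error decreases. The class separation is kept bounded there, so the Bayes error cannot tend to zero.

We determine what happens when it does, for normal predictors. Inverse regression need not benefit. If $Y=\mathrm{sign}(X_1)$, $X\sim N(0,I_p)$ and $p$ is fixed, sliced inverse regression returns the least squares direction. Each spurious least squares coefficient has asymptotic variance $(1-2/\pi)/n$, although the labels contain no noise. We show that much better accuracy is possible, even when the decision boundary is unknown and nonparametric.

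### A.2 Assumptions and main result

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,H\}$, where $H\ge2$. Fix $K>0$. Let $\mathcal W=[-K,K]^d$, and let $\mathbb B$ be the centered ball of radius $K\sqrt d$. Let $\mathcal F$ be the set of $C^2$ functions $\phi$ on $\mathbb R^d$ that vanish for $\|z\|\ge K$ and satisfy $|\phi|,\|\nabla\phi\|,\|\nabla^2\phi\|\le1$. A *rule* is a measurable map $\psi:\mathbb R^d\to\{1,\dots,H\}$. Given a class $\mathcal C$ of rules and $b\in[0,1]$, we make four assumptions.

(A1) $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[m^{-1},m]$.

(A2) $\mathbb P(Y=h\mid X)=\eta_h(Z)$, where $Z=\beta^\top X$ and $\beta\in\mathbb R^{p\times d}$ has orthonormal columns and at most $s$ nonzero rows.

(A3) For every unit vector $u\in\mathbb R^d$, there are $h$ and $\phi\in\mathcal F$ with $\int\eta_h(z)\,u^\top\nabla\phi(z)\,dz\ge\lambda$.

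(A4) Some $\psi\in\mathcal C$ satisfies $\mathbb P\{Y\ne\psi(Z)\}\le b$.

Assumption (A1) is the one under which Zeng et al. (2024) prove variable selection consistency. It excludes normal mixtures, such as the one in their two-class example.

Assumption (A3) says that $\eta$ is not constant along any direction, so that $\mathcal S=\mathrm{span}(\beta)$ is the CS. Conversely, by compactness of the sphere, every link with a $d$-dimensional CS satisfies (A3) for some $K$ and $\lambda>0$. In particular, binary responses with $d\ge2$ are allowed, and $\eta$ need not be smooth. In (A4), $b$ can be taken to be the Bayes error when the Bayes rule belongs to $\mathcal C$.

Let $\partial_t\psi$ be the set of $z\in\mathbb B$ such that $\psi$ is not constant on the open ball of radius $t$ around $z$. We study three classes, each with an exponent $\theta$.

- **Bounded perimeter, $\theta=1/d$.** The class $\mathcal C_{\rm per}$ contains all rules with $\mathrm{vol}(\partial_t\psi)\le Lt$ for all $t>0$.
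- **Smooth boundaries, $\theta=\alpha/(\alpha+d-1)$.** For $\alpha\ge1$, the class $\mathcal C_\alpha$ contains the rules $\Xi(1\{f_1>0\},\dots,1\{f_q>0\})$, where $\Xi:\{0,1\}^q\to\{1,\dots,H\}$ is arbitrary. Each $f_l$ has Hölder norm of order $\alpha$ at most $L$ on $2\mathbb B$, and $\mathrm{vol}\{z\in\mathbb B:|f_l(z)|\le t\}\le Lt$ for all $t>0$. The Hölder norm uses the operator norms of the derivatives up to order $\lceil\alpha\rceil-1$.
- **Convex regions, $\theta=2/(d+1)$.** The class $\mathcal C_{\rm conv}$ contains the rules equal to 1 on a convex set and to 2 elsewhere.

Let $\mathcal P$ be the set of laws satisfying (A1)–(A4). The numbers $d,H,m,K,\lambda,L,q,\alpha$ are fixed, while $p,s,b$ may vary with $n$. For $B$ with orthonormal columns, define
$$\mathcal D(B,\beta)=\frac{\|BB^\top-\beta\beta^\top\|_F}{\sqrt{2d}},\qquad k=s\log\frac{ep}s,\qquad r_n=\Big\{\frac kn\Big(b+n^{-\theta}+\frac kn\Big)\Big\}^{1/2}.$$

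**Theorem A.1.** *Let $\mathcal C$ be one of the three classes, let $d+1\le s\le p$, and fix $\gamma\in(0,1)$. There are constants $C_1,C,c>0$, not depending on $n,p,s,b$, such that the following hold when $C_1k\le n$.*

*(i) Suppose that $d\ge2$, or that $d=1$ and $k\ge\log n$. There is an estimator, which does not use $\Sigma$, $\eta$ or $b$, such that*
$$\sup_{\mathcal P}\mathbb P\{\mathcal D(\widehat\beta,\beta)>Cr_n\}\le\gamma.$$

*(ii) Suppose that $q\ge d$, $L\ge L_1$ and $\lambda\le\lambda_1$, where $L_1,\lambda_1>0$ depend only on $d,K,\alpha$. Then*
$$\inf_{\widehat\beta}\sup_{\mathcal P}\mathbb P\{\mathcal D(\widehat\beta,\beta)\ge cr_n\}\ge1/4.$$
*This remains true if $\Sigma=I_p$ is known and $\psi$ is required to be the Bayes rule.*

The squared error is therefore $k/n$ times a sum of three misclassification terms. These are the Bayes error, the cost $n^{-\theta}$ of learning the boundary, and the cost $k/n$ of learning the subspace. The familiar rate $\sqrt{k/n}$ corresponds to constant $b$.

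For $b=0$ and fixed $p$, the rate is $n^{-(1+\theta)/2}$ when $d\geq 2$. This is $n^{-(d+1)/(2d)}$ under the perimeter bound alone, and $n^{-5/6}$ for an unknown planar convex region. The subspace is thus estimated faster than both $n^{-1/2}$ and the rate $n^{-\theta}$ of the boundary that reveals it.

### A.3 Relation to earlier work

For a single halfspace, the terms $k/n$ and $\sqrt{bk/n}$ are known up to logarithms. They appear in one-bit compressed sensing (Jacques et al., 2013; Matsumoto and Mazumdar, 2024) and, without sparsity, in low-noise logistic regression (Hsu and Mazumdar, 2024).

For several indices and an unknown link, the guarantees that we know for categorical responses are no faster than $n^{-1/2}$. Examples are Vempala (2010) for convex regions, Shin et al. (2017) for binary responses, and Damian et al. (2025) for general links. Klock et al. (2021) improve accuracy by refining the slices of a continuous response, which is impossible for class labels.

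The exponents $\theta$ for smooth and convex sets are classical (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). The exponent $(1+\theta)/2$ also arises in estimating the volume of a set (Korostelev and Tsybakov, 1993; Baldin and Reiß, 2016). To our knowledge, both bounds in Theorem A.1 are new for $d\ge2$.

## B Estimation by residual inverse regression

For $\phi_1,\dots,\phi_J\in\mathcal F$, let $F(y,v)\in\mathbb R^{HJ}$ have entries $1\{y=h\}\phi_j(v)$. Let $\nabla F\in\mathbb R^{d\times HJ}$ be its gradient in $v$. For $B\in\mathbb R^{p\times d}$ with orthonormal columns and $V=B^\top X$, define
$$\Theta(B)=\Sigma^{-1}\mathrm E\{XF(Y,V)^\top\}-B\,\mathrm E\{\nabla F(Y,V)\}.\tag{B.1}$$
This is a weighted average derivative, in the spirit of Härdle and Stoker (1989). We write $\sigma_d$ for the $d$th largest singular value.

**Lemma B.1.** *There are $\phi_1,\dots,\phi_J\in\mathcal F$ and $\lambda_0,\bar\delta>0$, depending only on $d,H,m,K,\lambda$, such that under (A1)–(A3):*

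*(i) the columns of $\Theta(B)$ lie in $\mathcal S$ for every $B$;*

*(ii) $\sigma_d\{\Theta(B)\}\ge\lambda_0$ whenever $\mathcal D(B,\beta)\le\bar\delta$.*

We fix these functions. The part of $\Theta(B)$ that is $\Sigma$-orthogonal to $B$ does not change if a function of $V$ is subtracted from $F$. We subtract the value of $F$ at the predicted label, so that only misclassified observations contribute noise to that part. Alternating between fitting a link and regressing residuals goes back at least to the Isotron of Kalai and Sastry (2009).

Blackboard letters denote data matrices with one observation per row. For a matrix with $N$ rows, $\|\cdot\|_N=\|\cdot\|_F/\sqrt N$. The norm $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows.

**Algorithm B** Residual inverse regression

1. Input a pilot $B^{(0)}$ with $d$ orthonormal columns, computed from half of the sample. Input also a constant $\nu_0$ and finite dictionaries $\mathcal G_N$ of rules with penalties $\ell(\cdot)$. Set $T=\lceil\log_2\log(n/k)\rceil$.

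2. For $t=1,\dots,T$, set $j=T+1-t$, $N=\lfloor n/2^{j+2}\rfloor$, $\nu=j\nu_0$ and $B=B^{(t-1)}$. Take two unused batches of size $N$, and put $V_i=B^\top X_i$.

   (a) On the first batch, compute
   $$\widehat\psi\in\operatorname*{argmin}_{\psi'\in\mathcal G_N}\big[\#\{i:V_i\in\mathcal W,\ Y_i\ne\psi'(V_i)\}+\ell(\psi')\big].\tag{B.2}$$

   (b) On the second batch, put $F_i=F(Y_i,V_i)$ and $R_i=F_i-F(\widehat\psi(V_i),V_i)$. With $\Pi_V$ the projection onto the columns of $\mathbb V$, compute
   $$\widehat M=(\mathbb V^\top\mathbb V)^{-1}\mathbb V^\top\mathbb F-\frac1N\sum_i\nabla F(Y_i,V_i),\qquad\mathbb T=\mathbb V\widehat M+(I-\Pi_V)\mathbb R.$$

   (c) Let $B^{(t)}$ consist of the top $d$ left singular vectors of
   $$\widehat\Theta\in\operatorname*{argmin}_\Theta\ \|\mathbb T-\mathbb X\Theta\|_N+\mu\|\Theta\|_{2,1},\qquad\mu^2=\nu\log(ep/s)/N.\tag{B.3}$$

3. Output $\widehat\beta=B^{(T)}$.

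Problem (B.3) is the group square-root lasso of Bunea et al. (2014). When its residual is nonzero, its solution also solves the SEAS problem with $\widehat U=\mathbb X^\top\mathbb T/N$, a data-driven sparsity penalty and no nuclear norm penalty.

Our guarantee applies to any class $\mathcal C$ that meets two conditions, for some constant $L_0$.

(C1) $\mathcal C$ is closed under $\psi\mapsto\psi(O\,\cdot)$ for orthogonal $O$, and $\mathrm{vol}(\partial_t\psi)\le L_0t$ for all $\psi\in\mathcal C$ and $t>0$.

(C2) For every $N$, $\sum_{\psi'\in\mathcal G_N}e^{-\ell(\psi')}\le1$, and every $\psi\in\mathcal C$ satisfies
$$\min_{\psi'\in\mathcal G_N}\big[\mathrm{vol}\{z\in\mathcal W:\psi'(z)\ne\psi(z)\}+\ell(\psi')/N\big]\le L_0\epsilon_N,$$
where $\epsilon_N\le1$ and $N\epsilon_N$ is nondecreasing.

**Theorem B.1.** *Assume (A1)–(A4), (C1) and (C2). For each $\gamma\in(0,1)$ there are constants $\nu_0,C_1,C$ such that, if $C_1k\le n$, Algorithm B satisfies*
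$$\mathcal D(\widehat\beta,\beta)^2\le C\,\frac kn\Big(b+\epsilon_n+\frac kn\Big)$$
*with probability at least $1-\gamma-\mathbb P\{\mathcal D(B^{(0)},\beta)>\bar\delta\}$. Any larger constant $\nu_0$ also works, after increasing $C_1$ and $C$.*

The next two lemmas provide the dictionaries and the pilot.

**Lemma B.2.** *Each of the three classes satisfies (C1) and (C2), with $\epsilon_N=N^{-\theta}$ if $d\ge2$ and $\epsilon_N=\log(eN)/N$ if $d=1$. For $\mathcal C_{\rm per}$ and $\mathcal C_\alpha$, problem (B.2) can be solved in time polynomial in $N$.*

**Lemma B.3.** *Assume (A1)–(A3) and $C_1k\le n$ for a large constant $C_1$. There is a pilot, based on exhaustive search, with $\mathbb P\{\mathcal D(B^{(0)},\beta)>\bar\delta\}\le Ce^{-cn}$.*

## C Dimension and variable selection

Exhaustive search is unnecessary under the coverage condition of sliced inverse regression. Let $e_h$ be the $h$th standard basis vector.

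(A5) $\sigma_d\{\Sigma^{-1}\mathrm E(Xe_Y^\top)\}\ge\lambda$.

In this case we solve (B.3) on half of the sample, with $\nu=\nu_0$ and with $e_{Y_i}$ as the rows of $\mathbb T$. Let $\widehat d$ be the number of singular values of the solution that exceed $\lambda/2$, and take the corresponding left singular vectors as the pilot. This is essentially SEAS-SIR. We then run Algorithm B with $\widehat d$ in place of $d$.

**Corollary C.1.** *Assume the conditions of Theorem A.1(i) and (A5), with $\mathcal C=\mathcal C_{\rm per}$ or $\mathcal C_\alpha$. With probability at least $1-\gamma$, this procedure gives $\widehat d=d$ and $\mathcal D(\widehat\beta,\beta)\le Cr_n$. It solves $O(\log\log n)$ convex programs and dynamic programs, each of polynomial size. If $H=d+1$, the lower bound of Theorem A.1(ii) persists when (A5) is added to the model.*

The degree of the polynomial depends on the fixed constants, and we make no claim about practical running time. The faster rate also lowers the signal needed to recover the active set $\mathcal A=\{j:\beta_j\ne0\}$, where $\beta_j$ is the $j$th row of $\beta$.

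**Corollary C.2.** *Assume the conditions of Theorem A.1(i) or Corollary C.1. There is a constant $C$ such that, if $\min_{j\in\mathcal A}\|\beta_j\|>2Cr_n$, then $\{j:\|\widehat\beta_j\|>Cr_n\}=\mathcal A$ with probability at least $1-\gamma$.*

*Conversely, assume the conditions of Theorem A.1(ii), with $s$ bounded and $p\ge d+2$. For some $c>0$, every estimator of $\mathcal A$ has worst-case error probability at least $1/4$ over the laws in $\mathcal P$ with $\min_{j\in\mathcal A}\|\beta_j\|\ge cr_n$.*

## D Preparation for proofs

Below, $C$ and $c$ are positive constants that may change between occurrences. They depend only on the fixed parameters and, where relevant, on $\gamma$. We write $\langle\cdot,\cdot\rangle_N$ for the inner product associated with $\|\cdot\|_N$, and $I(\cdot\,;\cdot)$ for mutual information. The assumptions are invariant under $\beta\mapsto\beta O$ for orthogonal $O$. Given $B$, we may therefore choose $\beta$ so that
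$$\|B-\beta\|_F\le\sqrt{2d}\,\mathcal D(B,\beta).\tag{D.1}$$

Besides the inequalities of Bernstein and Fano, we use four known results.

**Proposition D.1.** *(Wainwright, 2019, Theorem 6.1, with a union bound) Assume (A1), $k_0\le p$ and $k_0\log(ep/k_0)\le cN$. With probability at least $1-2e^{-cN}$, every $k_0$-sparse unit vector $v$ satisfies $(2m)^{-1}\le\|\mathbb Xv\|_N^2\le2m$.*

**Proposition D.2.** *(Gross, 1975) If $\xi\sim N(0,1)$ and $f$ is Lipschitz, then $\mathrm{Ent}\{f(\xi)^2\}\le2\mathrm E f'(\xi)^2$, where $\mathrm{Ent}(S)=\mathrm E(S\log S)-\mathrm ES\log\mathrm ES$.*

**Proposition D.3.** *(Massart, 2007, Lemma 4.10) For $1\le s'\le p'$, there are $M\ge2$ unit vectors in $\mathbb R^{p'}$, each $s'$-sparse, with pairwise distances at least $1/2$ and $\log M\ge cs'\log(ep'/s')$.*

The cited lemma covers $s'\le p'/4$. Otherwise apply it with sparsity $\lfloor p'/4\rfloor$, or use $\pm e_1$ if $p'<4$.

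**Proposition D.4.** *(Bronshtein, 1976) For $d\ge2$ and $\epsilon\le1$, the compact convex subsets of a fixed cube have a Hausdorff $\epsilon$-net of convex sets with log-cardinality at most $C\epsilon^{-(d-1)/2}$.*

The first lemma is a standard complexity regularization bound (Barron, 1991).

**Lemma D.1.** *Fix $B$ and let $\mathcal L(\psi')=\mathbb P\{V\in\mathcal W,Y\ne\psi'(V)\}$. If $\sum e^{-\ell}\le1$, the solution of (B.2) satisfies $\mathrm E\mathcal L(\widehat\psi)\le2\min_{\psi'\in\mathcal G_N}\{\mathcal L(\psi')+\ell(\psi')/N\}$.*

*Proof of Lemma D.1.* The error count $S(\psi')$ is binomial, so $\mathrm E\exp\{N\mathcal L(\psi')/2-S(\psi')\}\le1$. Hence $\mathrm E\exp\max_{\psi'}\{N\mathcal L/2-S-\ell\}\le1$. By Jensen's inequality,
$$N\,\mathrm E\mathcal L(\widehat\psi)/2\le\mathrm E\{S(\widehat\psi)+\ell(\widehat\psi)\}\le\min_{\psi'}\{N\mathcal L(\psi')+\ell(\psi')\}.\qquad\square$$

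The next lemma uses the independence argument of Zeng et al. (2024, Lemma G.5). The factor $\log(ep/s)$ is obtained in the manner of Bellec et al. (2018).

**Lemma D.2.** *Assume (A1) and (A2). Let $U$ be a fixed linear function of $X$ that determines $Z$, and let $\Pi$ project onto the columns of $\mathbb U$. Suppose that $\mathbb T=\mathbb X\Theta^\circ+E_1+E_2$, where the columns of $\Theta^\circ$ lie in $\mathcal S$, $E_1$ is a function of $(\mathbb U,\mathbb Y)$, $\Pi E_1=0$ and $\Pi E_2=E_2$. If $\nu\ge C$ and $\nu k/N\le c$, then with probability at least $1-Ce^{-c\nu}$,*
$$\|\widehat\Theta-\Theta^\circ\|_F\le C\big(\sqrt{\nu k/N}\,\|E_1\|_N+\|E_2\|_N\big).$$

*Proof of Lemma D.2.* Put $a_1=\|E_1\|_N$ and $a_2=\|E_2\|_N$. Note that $\mu^2s=\nu k/N$. We first show that, with the stated probability, all matrices $D$ satisfy
$$\|\mathbb XD\|_N\ge c\|D\|_F-C\mu\|D\|_{2,1},\tag{D.2}$$
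$$|\langle E_1,\mathbb XD\rangle_N|\le\tfrac12\mu a_1(\|D\|_{2,1}+\sqrt s\|D\|_F).\tag{D.3}$$

Let $k_0=\min(\lceil\mu^{-2}\rceil,p)$. Then $k_0\ge s$ and $k_0\log(ep/k_0)\le2N/\nu$, so Proposition D.1 applies. Order the rows of $D$ by decreasing norm and divide them into blocks of size $k_0$. The Frobenius norms of the blocks after the first sum to at most $\mu\|D\|_{2,1}$. The triangle inequality gives (D.2).

For (D.3), assume $E_1\ne0$. The vector $X^\perp=X-\mathrm E(X\mid U)$ is normal and independent of $(U,Y)$, and $\mathbb X^\top E_1=(\mathbb X^\perp)^\top E_1$. Let $\zeta_l$ be the norm of the $l$th row of this matrix divided by $\|E_1\|_F$. Given $(\mathbb U,\mathbb Y)$, $\zeta_l^2$ is at most $m$ times a convex combination of $\chi_1^2$ variables. Thus $\mathrm E\exp\{\zeta_l^2/(4m)\}\le\sqrt2$. For $t=\mu\sqrt N/2$ and $\nu\ge16m$,
$$\mathrm E\sum_l(\zeta_l-t)_+^2\le Cp\,e^{-t^2/(4m)}\le Cs\,e^{-\nu/(16m)}.$$
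By Markov's inequality, the sum is at most $st^2$ with probability at least $1-Ce^{-c\nu}$. Then $\sum_l\zeta_l\|D_l\|\le t\|D\|_{2,1}+t\sqrt s\|D\|_F$, which gives (D.3).

Now take $D=\widehat\Theta-\Theta^\circ$ and $E=E_1+E_2$, and write
$$x=\|\mathbb XD\|_N,\quad u=\mu\sqrt s\|D\|_F,\quad v=\mu\|D_{\mathcal A^c}\|_{2,1},\quad a=\|E\|_N,\quad\widehat a=\|E-\mathbb XD\|_N.$$
Orthogonality gives $a_1\le a\le a_1+a_2$, and optimality gives $\widehat a-a\le u-v$. By (D.3), $\langle E_1,\mathbb XD\rangle_N\le a_1(u+v/2)$. It follows that $\widehat a\ge a_1-u-v/2-a_2$, and therefore $v\le4(u+a_2)$. Since $\mu\sqrt s$ is small, (D.2) yields $\|D\|_F\le Cy$, where $y=x+a_2$. Moreover,
$$\begin{aligned}x^2&=2\langle E,\mathbb XD\rangle_N+(\widehat a-a)(\widehat a+a)\\&\le a_1(2u+v)+2a_2x+(u-v)(\widehat a+a)\\&\le4ua_1+2a_2x+u(x+2a_2),\end{aligned}$$
where the last step uses $a_1\le\widehat a+a\le2a+x$. As $u\le C\mu\sqrt s\,y$, we obtain $y^2\le C(\mu\sqrt s\,a_1+a_2)y+C\mu\sqrt s\,y^2$. Absorbing the last term proves the lemma. $\square$

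**Lemma D.3.** *Let the columns of $\Theta^\circ$ lie in $\mathcal S$, and let $\widehat B$ consist of the top $d$ left singular vectors of $\widehat\Theta$. Then $\mathcal D(\widehat B,\beta)\le2\|\widehat\Theta-\Theta^\circ\|_F/\sigma_d(\Theta^\circ)$.*

*Proof of Lemma D.3.* Since $\mathcal D\le1$, we may assume that the right side is below one. Weyl's inequality then gives $\sigma_d(\widehat\Theta)\ge\sigma_d(\Theta^\circ)/2$. With $Q=I-\beta\beta^\top$,
$$\sigma_d(\widehat\Theta)\,\mathcal D(\widehat B,\beta)\le\sigma_d(\widehat\Theta)\|Q\widehat B\|_F\le\|Q\widehat\Theta\|_F\le\|\widehat\Theta-\Theta^\circ\|_F.\qquad\square$$

## E Proof of Theorem B.1

We first analyze one pass through step 2 for a fixed $B$ with $\delta=\mathcal D(B,\beta)\le\bar\delta$. Choose $\beta$ as in (D.1), and let $\psi$ be the corresponding rule in (A4).

Let $\Gamma$ be a $\Sigma$-orthonormal basis of the $\Sigma$-orthogonal complement of $\mathrm{span}(B)$ in $\mathrm{span}(B,\beta)$. It has at most $d$ columns, and possibly none. The vector $W=\Gamma^\top X$ is standard normal and independent of $V$. Put $U=(V^\top,W^\top)^\top$, whose covariance has eigenvalues in $[m^{-1},m]$. Since $\mathrm E\|Z-V\|^2\le C\delta^2$,
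$$Z-V=\Delta U\quad\text{for a matrix }\Delta\text{ with }\|\Delta\|_F\le C\delta.\tag{E.1}$$

**Lemma E.1.** *Let $R=F(Y,V)-F(\widehat\psi(V),V)$ for an observation independent of $\widehat\psi$, and let $\rho^2=\mathrm E\{(1+\|U\|^2)\|R\|^2\mid\widehat\psi\}$. Then $\mathrm E\rho^2\le C(b+\epsilon_N+\delta)$.*

*Proof of Lemma E.1.* Put $w=(1+\|W\|^2)1\{V\in\mathcal W\}$. If $V\in\mathcal W$ and $\psi(Z)\ne\psi(V)$, then (E.1) shows that $V\in\partial_t\psi$ with $t=C\delta(1+\|W\|)$. The density of $V$ is bounded. Conditioning on $W$ and using (C1), we get $\mathrm E[w1\{\psi(Z)\ne\psi(V)\}]\le C\delta$.

Next write $W=\mathrm E(W\mid Z)+W'$, where $W'$ is independent of $(Z,Y)$. Because $\mathrm{Cov}(W,Z)=\mathrm{Cov}(W,Z-V)$, we have $\mathrm E\|\mathrm E(W\mid Z)\|^2\le C\delta^2$. Hence $\mathrm E[w1\{Y\ne\psi(Z)\}]\le C(b+\delta^2)$. Together these bounds give
$$\mathcal L(\psi)\le\mathrm E[w1\{Y\ne\psi(V)\}]\le C(b+\delta).\tag{E.2}$$

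By Lemma D.1 and (C2), $\mathrm E\mathcal L(\widehat\psi)\le C(b+\epsilon_N+\delta)$. The independence of $W$ and $V$ gives
$$\mathrm E[w1\{\widehat\psi(V)\ne\psi(V)\}\mid\widehat\psi]\le(1+d)\{\mathcal L(\widehat\psi)+\mathcal L(\psi)\}.\tag{E.3}$$
Finally, $F$ is bounded and vanishes for $v\notin\mathcal W$, so $(1+\|U\|^2)\|R\|^2\le Cw1\{Y\ne\widehat\psi(V)\}$. Adding (E.2) and (E.3) completes the proof. $\square$

**Lemma E.2.** *Let $B^+$ be the output of step 2. If $\nu\ge C$ and $\nu k/N\le c$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-c\nu}$ such that*
$$\mathrm E\{\mathcal D(B^+,\beta)^21_\Omega\}\le C\frac{\nu k}N(b+\epsilon_N+\delta).$$

*Proof of Lemma E.2.* Condition on $\widehat\psi$. Write the population linear regression of $R$ on $U$ as $R=A^\top V+G^\top W+\varepsilon$. Then
$$\mathrm E(U\varepsilon^\top)=0,\qquad\|A\|_F+\|G\|_F\le C\rho,\qquad\mathrm E(\|U\|^2\|\varepsilon\|^2)\le C\rho^2.$$
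Since $W$ is centered and independent of $V$,
$$G=\mathrm E(WR^\top)=\mathrm E\{WF(Y,V)^\top\}=\Gamma^\top\Sigma\,\Theta(B).$$
By Lemma B.1(i), the columns of $\Theta(B)$ lie in $\mathrm{span}(B,\Gamma)$. Therefore
$$\Theta(B)=BM+\Gamma G,\qquad M=(B^\top\Sigma B)^{-1}\mathrm E(VF^\top)-\mathrm E\nabla F.$$

Let $\Theta^\circ=\Theta(B)+\beta(\widehat M-M)$, whose columns lie in $\mathcal S$. Let $\Pi$ project onto the columns of $\mathbb U$, and let $\mathcal E$ have rows $\varepsilon_i$. Substitution gives $\mathbb T=\mathbb X\Theta^\circ+E_1+E_2$, where
$$E_1=(I-\Pi)\mathbb R,\qquad E_2=(\mathbb V-\mathbb Z)(\widehat M-M)-\Pi_V\mathbb WG+(\Pi-\Pi_V)\mathcal E.$$
This decomposition meets the requirements of Lemma D.2, and $\mathrm E\|E_1\|_N^2\le\rho^2$.

We can write $\widehat M-M=(\mathbb V^\top\mathbb V/N)^{-1}S_1-S_2$. Here $S_1$ averages $V_i\{F_i-\mathrm E(FV^\top)(B^\top\Sigma B)^{-1}V_i\}^\top$, and $S_2$ averages $\nabla F(Y_i,V_i)-\mathrm E\nabla F$. In both averages the summands are centered, with entries of bounded sub-exponential norm.

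Let $\Omega$ be the event on which the conclusion of Lemma D.2 holds, the eigenvalues of $\mathbb U^\top\mathbb U/N$ lie in $[(2m)^{-1},2m]$, and $\|\widehat M-M\|\le\lambda_0/2$. Bernstein's inequality and $N\ge\nu$ give $\mathbb P(\Omega^c)\le Ce^{-c\nu}$. The three terms of $E_2$ satisfy
$$\begin{aligned}
\mathrm E\{\|(\mathbb V-\mathbb Z)(\widehat M-M)\|_N^21_\Omega\}&\le C\delta^2\,\mathrm E(\|S_1\|_F^2+\|S_2\|_F^2)\le C\delta^2/N,\\
\mathrm E\|\Pi_V\mathbb WG\|_N^2&=d\|G\|_F^2/N\le C\rho^2/N,\\
\mathrm E\{\|(\Pi-\Pi_V)\mathcal E\|_N^21_\Omega\}&\le2mN^{-2}\,\mathrm E\|\mathbb U^\top\mathcal E\|_F^2\le C\rho^2/N.
\end{aligned}$$
On $\Omega$, Lemma B.1(ii) gives $\sigma_d(\Theta^\circ)\ge\lambda_0/2$. By Lemmas D.2 and D.3, the conditional expectation of $\mathcal D(B^+,\beta)^21_\Omega$ is at most $C(\nu k/N)(\rho^2+\delta^2)$. Averaging over $\widehat\psi$ with Lemma E.1 finishes the proof. $\square$

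*Proof of Theorem B.1.* Let $\kappa=k/n$, $r^2=\kappa(b+\epsilon_n+\kappa)$ and $\delta_t=\mathcal D(B^{(t)},\beta)$. The batches use at most $n/2$ observations. Since $2^T\le2\log(1/\kappa)$, the quantity $T2^T\kappa$ is arbitrarily small when $C_1$ is large. Thus at every step $N\ge n/2^{j+3}$, $\epsilon_N\le2^{j+3}\epsilon_n$ and $\nu k/N\le8\nu_0j2^j\kappa\le c$.

Let $\mathcal H_0$ be the whole sample space, and put $\mathcal H_t=\mathcal H_{t-1}\cap\{\delta_{t-1}\le\bar\delta\}\cap\Omega_t$, where $\Omega_t$ is the event of Lemma E.2 at step $t$. Set $x_t=\mathrm E(\delta_t^21_{\mathcal H_t})$. Applying that lemma conditionally on the past, with $j=T+1-t$, gives both
$$x_t\le C\nu_0j2^j\kappa\qquad\text{and}\qquad x_t\le C\nu_08^j\kappa\,(b+\epsilon_n+\sqrt{x_{t-1}}).\tag{E.4}$$

Put $y_t=\max(1,\sqrt{x_t}/r)$. As $r\ge\kappa$, the second bound gives $y_t^2\le C\nu_08^jy_{t-1}$, and we have $y_0\le1/\kappa$. Consequently
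$$\log y_T\le\sum_{j=1}^T2^{-j}\log(C\nu_08^j)+2^{-T}\log(1/\kappa)\le\log(C\nu_0).$$
Hence $x_T\le C\nu_0^2r^2$. The first bound in (E.4) and Markov's inequality give
$$\mathbb P(\mathcal H_T^c)\le\mathbb P(\delta_0>\bar\delta)+C\sum_{j\ge1}e^{-c\nu_0j}+C\nu_0T2^T\kappa/\bar\delta^2.$$
Choose $\nu_0$ and then $C_1$ so that the last two terms sum to at most $\gamma/2$. Markov's inequality applied to $x_T$ completes the proof. $\square$

## F Proof of Theorem A.1

Statement (i) follows from Theorem B.1 and Lemmas B.2 and B.3. For $d=1$, note that $\epsilon_n\le2k/n$ when $k\ge\log n$. The rest of this section proves statement (ii).

### F.1 The family of models

Write $z=(z_1,z')$ with $z'=(z_2,\dots,z_d)$. Take $\alpha=1$ for $\mathcal C_{\rm per}$ and $\alpha=2$ for $\mathcal C_{\rm conv}$, so that $\theta=\alpha/(\alpha+d-1)$ in all cases. For a function $g$, a number $\varsigma\ge0$ and an independent $\varepsilon\sim N(0,1)$, define
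$$Y^*=1\{Z_1>\tau\},\qquad\tau=g(Z')+\varsigma\varepsilon.$$

For $\mathcal C_{\rm conv}$, put $g_0(z')=-\|z'\|^2/2$ and $Y=1+Y^*$. For the other classes, put $g_0=0$ and consider the $d$ indicators $Y^*,1\{Z_2>0\},\dots,1\{Z_d>0\}$. Set $Y=1$ if all of them vanish. Otherwise set $Y=2$ if $H\le d$, and $Y=1+l$ if $H\ge d+1$, where $l$ is the position of the first nonzero indicator.

Let $c_1$ be a small constant. We use three choices of $(g,\varsigma)$.

(M1) $g=g_0$ and $\varsigma=0$.

(M2) For $b>0$: $g=g_0$ and $\varsigma=c_1b$.

(M3) For $d\ge2$: $\varsigma=0$ and $g$ is random. Put $h=n^{-1/(\alpha+d-1)}$ and $\epsilon=c_1h^\alpha=c_1n^{-\theta}$. Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]^{d-1}$, and zero outside $[-1,1]^{d-1}$. With $(a_x,a_x')$ independent and uniform on $[-1,1]^2$, set
$$g(z')=g_0(z')+\epsilon\sum_{x\in\mathbb Z^{d-1}}\chi(z'/h-x)\{a_x+a'_x(z_2/h-x_1)\}.$$
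The same $g$ is used for all $n$ observations.

We check that these links are admissible when $Z\sim N(0,I_d)$. The Bayes rule $\psi$ is obtained by replacing $Y^*$ with $1\{z_1>g(z')\}$. Its error is at most $\mathbb P\{|Z_1-g(Z')|\le\varsigma|\varepsilon|\}\le\varsigma\le b$.

The Hölder norm of $g-g_0$ is at most $Cc_1$. In the convex case $g$ is therefore concave, and $\psi\in\mathcal C_{\rm conv}$. In the other cases, the functions $f_1=z_1-g(z')$ and $f_l=z_l$, $2\le l\le d$, show that $\psi\in\mathcal C$ for large $L$.

In (M1), class 1 is an orthant or the region below a paraboloid. Near the origin its indicator is not constant along any direction. By compactness, (A3) holds with some constant $2\lambda_1>0$. The links in (M2) and (M3) differ from this one by at most $Cc_1$ in $L^1(\mathbb B)$, so they satisfy (A3) with $\lambda_1$.

Take $\Sigma=I_p$. Let $\omega$ range over the $M$ vectors of Proposition D.3 with $p'=p-d$ and $s'=s-d$. Then $\log M\ge ck$, since $s'\ge s/(d+1)$ and $p'/s'\ge p/s$. For $0<\delta\le1/2$, define
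$$\beta_\omega=\big(\sqrt{1-\delta^2}\,e_1+\delta(0_d^\top,\omega^\top)^\top,\ e_2,\dots,e_d\big).$$
These matrices satisfy (A2). The off-diagonal blocks of their projections show that
$$\mathcal D(\beta_\omega,\beta_{\omega'})\ge c\delta\qquad(\omega\ne\omega').\tag{F.1}$$

### F.2 A leave-one-out information bound

Write $X_i=(V_i,W_i)$ with $V_i\in\mathbb R^d$, and put $\xi_i=\omega^\top W_i$. Then $Z_{i1}=\sqrt{1-\delta^2}\,V_{i1}+\delta\xi_i$ and $Z_i'=V_i'$. Since $Y_i$ is a function of $(Y_i^*,V_i)$, we may give the statistician $(\mathbb X,\mathbb Y^*)$. Let $\mathcal I$ be the mutual information between these data and a uniformly chosen $\omega$, with $g$ integrated out.

The next lemma bounds $\mathcal I$ by what the other observations reveal about a single threshold.

**Lemma F.1.** *Fix $\omega$. Let $\mathcal J$ be a random element that determines $Z_n'$ and $(V_i,\xi_i,Y_i^*)_{i<n}$, and suppose that $(\mathcal J,\tau_n)$ is independent of $(V_{n1},\xi_n)$. Then*
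$$\mathcal I\le n\,I(\xi_n;Y_n^*\mid\mathcal J,V_{n1}).\tag{F.2}$$
*If $\tau_n$ has a conditional density given $\mathcal J$ that is $\Lambda$-Lipschitz on the whole line, where $\Lambda$ may depend on $\mathcal J$, then $\mathcal I\le2n\delta^2\,\mathrm E\sqrt\Lambda$.*

*Proof of Lemma F.1.* The laws of $(\mathbb V,\mathbb Y^*)$ and of $\mathbb W$ do not depend on $\omega$. Let $Q$ be their product. The Kullback–Leibler divergence of the data law under $\omega$ from $Q$ is $I(\mathbb W;\mathbb V,\mathbb Y^*)=I(\xi_1,\dots,\xi_n;\mathbb V,\mathbb Y^*)$. It is the same for every $\omega$, and it bounds $\mathcal I$. The chain rule, the independence of the $\xi_i$ and exchangeability give
$$\mathcal I\le\sum_iI(\xi_i;\mathbb V,\mathbb Y^*,\xi_{<i})\le nI(\xi_n;\mathbb V,\mathbb Y^*,\xi_{<n})\le nI(\xi_n;Y_n^*,\mathcal J,V_{n1}).$$
This is (F.2), because $\xi_n$ is independent of $(\mathcal J,V_{n1})$.

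Let $f$ and $G$ be the conditional density and distribution function of $\tau_n$. Given $(\mathcal J,V_{n1},\xi_n)$, the label $Y_n^*$ equals one with probability $G(Z_{n1})$. The Lipschitz property gives $f^2\le2\Lambda G$ and $f^2\le2\Lambda(1-G)$. Hence $\sqrt G$ and $\sqrt{1-G}$ are Lipschitz and, with $0/0=0$,
$$\int\Big(\frac{f^2}G+\frac{f^2}{1-G}\Big)\le\sqrt{2\Lambda}\int\Big(\frac f{\sqrt G}+\frac f{\sqrt{1-G}}\Big)=4\sqrt{2\Lambda}.$$

Given $(\mathcal J,V_{n1})$, the information in (F.2) equals $\mathrm{Ent}\{G(Z_{n1})\}+\mathrm{Ent}\{1-G(Z_{n1})\}$, with both entropies taken over $\xi_n$. Apply Proposition D.2 and average. Since $Z_{n1}$ is standard normal and independent of $\mathcal J$, the result is at most
$$\frac{\delta^2}{2\sqrt{2\pi}}\,\mathrm E\big(4\sqrt{2\Lambda}\big)\le2\delta^2\,\mathrm E\sqrt\Lambda.\qquad\square$$

Noiseless labels truncate the posterior law of the boundary. With one random coefficient per cell, the posterior density of $\tau_n$ could have jumps. The second coefficient in (M3) removes them, which is why no logarithmic factor is lost.

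**Lemma F.2.** *We have $\mathcal I\le Cn\delta$ in (M1), $\mathcal I\le Cn\delta^2/b$ in (M2), and $\mathcal I\le Cn^{1+\theta}\delta^2$ in (M3).*

*Proof of Lemma F.2.* In (M1) and (M2), let $\mathcal J$ consist only of the variables required in Lemma F.1. Let $h_2$ be the binary entropy and $\Phi$ the standard normal distribution function. In (M1), the information in (F.2) is at most the conditional entropy of $Y_n^*$ given $V_n$, namely
$$\mathrm E\,h_2\Big[\Phi\Big\{\frac{\sqrt{1-\delta^2}\,V_{n1}-g_0(V_n')}\delta\Big\}\Big]\le C\delta\int h_2\{\Phi(t)\}\,dt\le C\delta.$$
In (M2), $\tau_n$ is conditionally normal with variance $\varsigma^2$, so we may take $\Lambda=\varsigma^{-2}$.

Now consider (M3). Let $x$ be the lattice point nearest to $Z_n'/h$, and write $(a,a')=(a_x,a'_x)$. Add all other coefficients to $\mathcal J$, and let $\bar g$ be $g$ with the term at $x$ removed. With $u_i=Z_{i2}/h-x_1$,
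$$\tau_i=\bar g(Z_i')+\epsilon\chi(Z_i'/h-x)(a+a'u_i),\qquad\tau_n=\bar g(Z'_n)+\epsilon(a+a'u_n).$$

Call $i<n$ *relevant* if $\|Z_i'/h-x\|_\infty\le1$ and $|Z_{i1}-\bar g(Z_i')|\le2\epsilon$. The other labels with $i<n$ do not depend on $(a,a')$. Given $Z_n'$ and $\bar g$, the points $Z_i$, $i<n$, are independent, and
$$\mathbb P(i\text{ is relevant},\ u_i\in du\mid Z_n',\bar g)\le C\epsilon h^{d-1}du\le\frac Cn\,du,\qquad|u|\le1.\tag{F.3}$$

Let $N_0$ be the number of relevant points. Each of them defines at most one line $a+a'u_i=\text{const}$. These lines divide $[-1,1]^2$ into at most $(N_0+1)^2$ convex polygons $P_l$. The labels identify the polygon $P$ containing $(a,a')$, and given $\mathcal J$ the pair is uniform on $P$. Write $|P|$ for its area. By the Cauchy–Schwarz inequality,
$$\mathrm E\big(|P|^{-1/2}\mid Z_1,\dots,Z_{n-1},Z_n',\bar g\big)=\frac14\sum_l|P_l|^{1/2}\le\frac{N_0+1}2.\tag{F.4}$$

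Let $\varrho$ be the minimum of $|u_n|$ and of $|u_i-u_n|$ over relevant $i$. It is positive almost surely. Use the area-preserving coordinates $(t,a')$, where $t=a+a'u_n$. Each constraint defining $P$, including the sides of the square, bounds $a'$ above or below by an affine function of $t$ with slope at most $1/\varrho$ in absolute value.

The length of the section of $P$ at $t$ is the positive part of the smallest upper bound minus the largest lower bound. It is thus $(2/\varrho)$-Lipschitz on the whole line. Dividing by $|P|$ and rescaling by $\epsilon$ shows that Lemma F.1 applies with
$$\Lambda=\frac2{\epsilon^2\varrho|P|}.$$

Let $1_i$ indicate that $i$ is relevant. By (F.4),
$$\mathrm E\sqrt\Lambda\le\frac C\epsilon\,\mathrm E\Big[\Big(1+\sum_{i<n}1_i\Big)\Big(|u_n|^{-1/2}+\sum_{i<n}1_i|u_i-u_n|^{-1/2}\Big)\Big].$$
Expand the product and use (F.3) with conditional independence. The right side is at most $C\epsilon^{-1}(1+\mathrm E|u_n|^{-1/2})$. The density of $u_n$ on $[-1/2,1/2]$ is $\sum_{l\in\mathbb Z}h\Phi'\{h(l+u)\}\le2$. Hence $\mathrm E\sqrt\Lambda\le C/\epsilon$, as required. $\square$

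*Proof of Theorem A.1(ii).* Take $\delta=ck/n$ in (M1), $\delta=c\sqrt{bk/n}$ in (M2), and $\delta=c\sqrt{n^{-\theta}k/n}$ in (M3). For small $c$, we have $\delta\le1/2$, and Lemma F.2 gives $\mathcal I\le0.1\log M$.

By Fano's inequality, the error probability $P_e$ of any estimator of $\omega$ satisfies $h_2(P_e)+P_e\log(M-1)\ge0.9\log M$. Since $h_2(1/4)<0.563$, this forces $P_e\ge1/4$ for every $M\ge2$.

By (F.1), every subspace estimator then has error at least $c\delta$ with average probability at least $1/4$. The average is over laws in $\mathcal P$, so the same bound holds for the supremum. The largest available value of $\delta$ is at least $cr_n$. For $d=1$, construction (M3) is not needed, because $n^{-\theta}=1/n\le k/n$. $\square$

## G Proof of Lemmas and Corollaries

### G.1 Proof of Lemma B.1

Let $f_X$ and $f_Z$ be the densities of $X$ and $Z$, and let $\vartheta_{hj}(B)$ be a column of $\Theta(B)$. For $v\in\mathbb R^p$,
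$$v^\top\vartheta_{hj}(B)=-\int\eta_h(\beta^\top x)\,v^\top\nabla\{\phi_j(B^\top x)f_X(x)\}\,dx.$$
If $\beta^\top v=0$, then $\eta_h(\beta^\top x)$ is constant along $v$ and the integral vanishes. This proves (i).

Since $\mathrm E(\beta^\top\Sigma^{-1}X\mid Z)=\mathrm{Cov}(Z)^{-1}Z$, we also have
$$u^\top\beta^\top\vartheta_{hj}(\beta)=-\int\eta_h\,u^\top\nabla(\phi_jf_Z)\,dz.$$
By (A1), there is a constant $C_2$ such that $\phi/(C_2f_Z)\in\mathcal F$ for all $\phi\in\mathcal F$. By the Arzelà–Ascoli theorem, $\mathcal F$ has a finite $\epsilon$-net $\phi_1,\dots,\phi_J$ in the $C^1$ norm.

Given a unit vector $u$, take $h$ and $\phi$ from (A3), and choose $\phi_j$ within $\epsilon$ of $\phi/(C_2f_Z)$. The last integral is then at least $\lambda/C_2-C\epsilon$. For small $\epsilon$, it follows that $\sigma_d\{\Theta(\beta)\}\ge2\lambda_0$, where $\lambda_0=\lambda/(4C_2)$. This holds for every orthonormal basis $\beta$ of $\mathcal S$.

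Finally, for unit $v$,
$$|v^\top\{\vartheta_{hj}(B)-\vartheta_{hj}(\beta)\}|\le\mathrm E\{\|V-Z\|(1+|v^\top\Sigma^{-1}X|)\}+\|B-\beta\|\le C\|B-\beta\|_F.$$
Statement (ii) follows from (D.1) and Weyl's inequality. $\square$

### G.2 Proof of Lemma B.2

All three classes are invariant under orthogonal maps. Since $\mathbb B$ is bounded, the volume bound in (C1) needs to be checked only for $t\le K$. For $\mathcal C_{\rm per}$ it holds by definition. For $\mathcal C_\alpha$, each $f_l$ is $L$-Lipschitz, so $\partial_t\psi\subseteq\bigcup_l\{|f_l|\le Lt\}$. For $\mathcal C_{\rm conv}$, intersect the convex set with $3\mathbb B$. By Steiner's formula and the monotonicity of surface area, the $t$-neighborhood of its boundary has volume at most $Ct$.

**Part I: Smooth boundaries.** We use penalized dyadic trees (Scott and Nowak, 2006) with multiscale coding of polynomials (Chandrasekaran et al., 2009). Consider trees of dyadic subcubes of $\mathcal W$ with depth at most $j_0=\lceil(\log_2N)/(\alpha+d-1)\rceil$.

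A node $Q$ of depth $j$ carries $q$ polynomials of degree at most $\lceil\alpha\rceil-1$, written in coordinates that map $Q$ onto $[-1,1]^d$. Their coefficients lie in $2^{-j\alpha}\{-A,\dots,A\}$ for a constant integer $A$. Let $S_{Q,l}$ be the sum of the $l$th polynomials along the path from the root to $Q$. A leaf also carries a table $\Xi$, and it predicts $\Xi(1\{S_{Q,1}>0\},\dots,1\{S_{Q,q}>0\})$.

There are at most $C^v$ such trees with $v$ nodes. Thus the penalty $\ell=C'v$ satisfies $\sum e^{-\ell}\le1$ for large $C'$. The best subtree at a cube depends only on that cube and on the polynomials of its ancestors. There are at most $C^{j_0+1}$ such states, which is polynomial in $N$. Dynamic programming therefore solves (B.2) in polynomial time.

Fix $\psi\in\mathcal C_\alpha$. The Taylor polynomial $T_{Q,l}$ of $f_l$ at the center of $Q$ has error at most $C_32^{-j\alpha}$ on $Q$. Let $C_4$ be $C_3$ plus the number of monomials. We claim that the polynomials can be chosen so that
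$$\sup_Q|f_l-S_{Q,l}|\le C_42^{-j\alpha}.$$
Suppose that this holds at the parent $Q^-$. Then $T_{Q,l}-S_{Q^-,l}$ is bounded by $C2^{-j\alpha}$ on $Q$. By equivalence of norms, its local coefficients are at most $A2^{-j\alpha}$ in absolute value, if $A$ is large. Rounding them proves the claim at $Q$. At the root, round $T_{Q,l}$ itself.

Split $Q$ exactly when $j<j_0$ and $\min_l\inf_Q|f_l|\le C_42^{-j\alpha}$, and give every leaf the table of $\psi$. Since $\alpha\ge1$, a split cube lies in $\bigcup_l\{|f_l|\le C2^{-j}\}$. There are thus at most $C2^{j(d-1)}$ split cubes at depth $j$. The tree has at most $C2^{j_0(d-1)}$ nodes if $d\ge2$, and at most $C(j_0+1)$ nodes if $d=1$.

The tree differs from $\psi$ only where $\min_l|f_l|\le C_42^{-j_0\alpha}$. This set has volume at most $CN^{-\theta}$, which proves (C2).

**Part II: Bounded perimeter.** Use the same dictionary with $\alpha=1$. Split a cube of depth $j<j_0$ when $\psi$ is not constant on it. Give each leaf a constant table, equal to a value of $\psi$ on that leaf. A cube on which $\psi$ is not constant lies in $\partial_t\psi$ with $t=C2^{-j}$. The node count and the error volume are therefore as in Part I.

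**Part III: Convex regions.** For $d\ge2$, take the net of Proposition D.4 with $\epsilon=N^{-2/(d+1)}$, add the empty set, and let $\ell=\log|\mathcal G_N|$. Convex subsets of $\mathcal W$ within Hausdorff distance $\epsilon$ differ by volume at most $C\epsilon$. Also $\ell/N\le C\epsilon$. For $d=1$, use intervals with endpoints on a grid of spacing $1/N$. $\square$

### G.3 Proof of Lemma B.3

Let $\mathcal N$ be a $\bar\delta$-net, in the distance $\mathcal D$, of the $p\times d$ matrices with orthonormal columns and at most $s$ nonzero rows. We may take $\log|\mathcal N|\le Ck$.

For $B\in\mathcal N$, let $\Theta_1$ be the first term of (B.1). By Lemma B.1(i), it has at most $2s$ nonzero rows. Estimate it by least squares regression of $\mathbb F$ on $\mathbb X$ under this constraint, using $N=\lfloor n/2\rfloor$ observations. The error $D$ has at most $4s$ nonzero rows and satisfies
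$$\|\mathbb XD\|_N^2\le2\langle\mathbb F-\mathbb X\Theta_1,\mathbb XD\rangle_N.$$

For a fixed $D$ of unit Frobenius norm, the inner product is an average of centered variables with bounded sub-exponential norm. Apply Bernstein's inequality with a union bound over $\mathcal N$, over the supports of $D$, and over a $1/2$-net of the unit sphere on each support. The union has at most $e^{Ck}$ terms. Bound the left side from below by Proposition D.1, and estimate $\mathrm E\nabla F$ by its sample mean, whose summands are bounded. For any constant $\epsilon>0$ and large $C_1$, the resulting estimates satisfy
$$\max_{B\in\mathcal N}\|\widehat\Theta(B)-\Theta(B)\|_F\le\epsilon$$
with probability at least $1-Ce^{-cn}$.

Let $\widehat B$ maximize $\sigma_d\{\widehat\Theta(B)\}$ over $\mathcal N$. By Lemma B.1(ii), $\sigma_d\{\Theta(\widehat B)\}\ge\lambda_0-2\epsilon$. Let $B^{(0)}$ consist of the top $d$ left singular vectors of $\widehat\Theta(\widehat B)$. Lemmas B.1(i) and D.3 give $\mathcal D(B^{(0)},\beta)\le2\epsilon/(\lambda_0-2\epsilon)$, which is at most $\bar\delta$ for small $\epsilon$. $\square$

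### G.4 Proof of Corollaries C.1 and C.2

For Corollary C.1, apply Lemma D.2 to the pilot with
$$U=Z,\qquad\Theta^\circ=\beta(\mathbb Z^\top\mathbb Z)^{-1}\mathbb Z^\top\mathbb T,\qquad E_1=(I-\Pi)\mathbb T,\qquad E_2=0.$$
As $\|E_1\|_N\le1$, we get $\|\widehat\Theta-\Theta^\circ\|_F\le C\sqrt{\nu_0k/n}$ with probability at least $1-Ce^{-c\nu_0}$.

The population version of $\Theta^\circ$ is $\beta\,\mathrm{Cov}(Z)^{-1}\mathrm E(Ze_Y^\top)=\Sigma^{-1}\mathrm E(Xe_Y^\top)$. By (A5) and Bernstein's inequality, $\sigma_d(\Theta^\circ)\ge3\lambda/4$ with probability at least $1-Ce^{-cn}$. The rank of $\Theta^\circ$ is at most $d$. For large $C_1$, Weyl's inequality gives $\widehat d=d$, and Lemma D.3 gives $\mathcal D(B^{(0)},\beta)\le\bar\delta$. Theorem B.1 and Lemma B.2 now give the rate and the computational claim. Since (A5) forces $d\le H$, the constant $\nu_0$ can be chosen without knowing $d$.

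Suppose that $H=d+1$. In (M1), the vectors $\mathrm E[Z1\{Y=1+l\}]$, $l=1,\dots,d$, form a triangular matrix with positive diagonal. In (M2) and (M3), the label differs from that of (M1) with probability at most $Cc_1$, so this matrix changes by at most $C\sqrt{c_1}$. After decreasing $c_1$ and $\lambda_1$, all the models used in Section F satisfy (A5).

For Corollary C.2, inequality (D.1) shows that $\big|\|\widehat\beta_j\|-\|\beta_j\|\big|\le\sqrt{2d}\,\mathcal D(\widehat\beta,\beta)$ for every $j$. This proves the first claim.

For the converse, repeat Section F with $\omega\in\{e_1,\dots,e_{p-d}\}$. Since $s$ is bounded, $\log(p-d)\ge ck$. The active sets are distinct, and every active row has norm at least $\delta\ge cr_n$. Recovering $\mathcal A$ would identify $\omega$, so the same application of Fano's inequality gives the result. $\square$
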